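\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Am}{\mathcal{A}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\begin{document}

\title{\sffamily Analysis and Synthesis Denoisers without Warm Restart:\\
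Sharp Lipschitz Constants, Expressivity, and Plug-and-Play Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kowalski, Mal\'ezieux, Moreau and Repetti showed that, for suitable step-sizes, one warm-restarted sub-iteration of an analysis or synthesis denoiser can replace the exact denoiser in the forward-backward Plug-and-Play (FB-PnP) algorithm. We study these denoisers in the form in which they are trained, with $L$ sub-iterations from a fixed initialization. When the inner step-size is at most the inverse squared norm of the dictionary, the one-layer denoiser is firmly nonexpansive, as is the exact one. We prove that the worst-case Lipschitz constant at depth $L$ is nevertheless an explicit number $\Lambda_L\sim\sqrt{L/8}$. Conversely, for $L\ge2$, every $(\Lambda_L-1)$-Lipschitz map on a bounded set coincides there with such a denoiser, for a fixed tight frame and a suitable convex penalty, and this threshold is optimal. Growth of order $\sqrt L$ already occurs for total variation denoising of long signals. With the $\ell_1$ penalty and a suitable dictionary, deep denoisers approximate any continuous map from one block of coordinates to another, locally, after rescaling and up to a fixed linear term. It follows that the warm restart cannot be dropped: for every $L\ge2$, every measurement operator whose kernel has dimension at least two, and every admissible outer step-size, some convex penalty prevents the FB-PnP iterates from converging.
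\end{abstract}

{\bfseries Keywords.} Plug-and-Play, forward-backward algorithm, unrolling, Lipschitz constant, convex interpolation, total variation

{\bfseries MSC.} 90C25, 65K10, 47H09, 68T07, 94A08

\section{Introduction}\label{sec:intro}

Many imaging tasks amount to estimating a signal $\overline x\in\R^N$ from noisy linear measurements $y\approx A\overline x$, where $A\colon\R^N\to\R^M$. A classical estimate is a minimizer of $\frac12\|Ax-y\|^2+p(x)$, where $p$ is a convex penalty, and it can be computed with the forward-backward (FB) algorithm~\cite{CW05}. Plug-and-Play (PnP) methods~\cite{VBW13} put a denoiser $G\colon\R^N\to\R^N$ in place of the proximity operator of $p$. This gives the FB-PnP iterations
\begin{equation}\label{algo:pnp}
\begin{array}{l}
x_0\in\R^N\\
\text{for }k=0,1,\ldots\\
\left\lfloor\ x_{k+1}=G\big(x_k-\tau A^*(Ax_k-y)\big).\right.
\end{array}
\end{equation}
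If $G$ is firmly nonexpansive and $0<\tau<2\|A\|^{-2}$, they converge whenever they have a fixed point~\cite{BC17}. This has motivated training procedures that promote firm nonexpansiveness~\cite{PRTW21}.

Another approach is to derive $G$ from a convex denoising problem. Given a convex function $g$ on $\R^S$ and a dictionary $\Gamma\colon\R^N\to\R^S$ or $D\colon\R^S\to\R^N$, the exact analysis and synthesis denoisers map $v\in\R^N$ to
\begin{equation}\label{pb:den}
\operatorname*{argmin}_{x\in\R^N}\ \tfrac12\|x-v\|^2+g(\Gamma x)
\qquad\text{and}\qquad
Dz^\dagger,\quad z^\dagger\in\operatorname*{Argmin}_{z\in\R^S}\ \tfrac12\|Dz-v\|^2+g(z),
\end{equation}
respectively. Both are proximity operators (see~\cite[Prop.~3.1]{KMMR} for the second). In practice they are replaced by $L$ dual-FB or FB sub-iterations, which gives the unrolled analysis denoiser (AD) and synthesis denoiser (SD).

Kowalski, Mal\'ezieux, Moreau and Repetti~\cite{KMMR} proved that FB-PnP solves the same variational problem for $L=1$ as for $L\to\infty$, when each inner loop starts where the previous one ended. With this warm restart, the one-layer analysis scheme is the algorithm of Loris and Verhoeven~\cite{LV11}, whose optimal step-size range was found in~\cite{LY}. Chen and Loris~\cite{CL19} proved convergence of a related warm-restarted scheme in which the inner iterates are averaged. A warm-restarted denoiser, however, is not a function of the noisy image alone. The function that is trained in~\cite[Sect.~5.2]{KMMR}, and that one would insert in~\eqref{algo:pnp} as an off-the-shelf denoiser, starts its $L$ layers from zero. Such a truncation introduces a bias, and its harmful effect on outer iterations was observed numerically in~\cite{BT09} (see the discussion in~\cite{CL19}). Still, for Parseval frames one layer is itself a proximity operator~\cite{HHN20}. Since this property holds at both ends of the range of $L$, one may hope that enough of it survives in between for~\eqref{algo:pnp} to converge.

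The stability results we know of do not decide this question. Lipschitz constants of unrolled denoisers are evaluated numerically in~\cite{LRP}. Chouzenoux, Della Valle and Pesquet~\cite{CDP}, building on~\cite{CP20}, give computable upper bounds on the sensitivity of the last iterate of an unrolled FB network to its initialization and to the data. The transient growth of the error in unrolled derivatives is studied in~\cite{SBGP22,MKO}. To our knowledge, neither the worst-case Lipschitz constant of the AD and the SD nor the class of maps they can represent has been determined.

\subsection*{Contributions}

Let $\rho$ be the inner step-size multiplied by the squared norm of the dictionary. The standard choice is $\rho=1$, and the sub-iterations converge for $\rho<2$. Our results involve the numbers defined by $\theta_0=0$ and, for $\ell\ge1$,
\begin{equation}\label{def:theta}
R_\ell=\sqrt{1+\theta_{\ell-1}^2},\qquad
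\theta_\ell=\frac{\theta_{\ell-1}+R_\ell}{2},\qquad
\Lambda_\ell=\frac{1+R_\ell}{2}.
\end{equation}
We have $\Lambda_1=1$, $\Lambda_2=(2+\sqrt5)/4$ and $\Lambda_L\sim\sqrt{L/8}$ (see Appendix~\ref{app:theta}).

Our first contribution is a nearly complete description of the unrolled denoisers on bounded sets. Let $\Gc_L(\Omega)$ be the set of restrictions to a bounded set $\Omega\subset\R^N$ of all ADs, or of all SDs, with $L\ge2$ layers, a fixed initialization, $\rho\le1$ and an arbitrary convex penalty. We prove that
\begin{equation}\label{eq:sandwich}
\big\{\Phi:\ \Lip(2\Phi-\Id)\le\theta_{L-1}\big\}
\ \subset\ \Gc_L(\Omega)\ \subset\
\Big\{\Phi:\ \Lip(2\Phi-\Id)\le\sqrt{1+\theta_{L-1}^2}\Big\},
\end{equation}
and that both radii are optimal when $N\ge2$ and $\Omega$ has an interior point. Their ratio tends to one. Thus, convexity of the penalty and weight sharing impose essentially nothing on a deep denoiser beyond a Lipschitz bound. The worst-case Lipschitz constant is exactly $\Lambda_L$, and~\eqref{eq:sandwich} gives the depth needed to represent a given map to within three layers.

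The penalties behind the first inclusion are not separable. Our second contribution shows that similar phenomena occur for the $\ell_1$ norm. Truncated total variation (TV) denoising of signals of length $N$, with the usual step-size $1/4$, has a Lipschitz constant of order $\min\{\sqrt L,N\}$. When the dictionary is free, deep $\ell_1$ denoisers have a local universal approximation property, for every $\rho\in(0,2)$.

Finally, we draw the consequences for~\eqref{algo:pnp}. We find the exact condition on $(A,\tau)$ under which every $L$-layer denoiser with $\rho\le1$ gives a globally attracting fixed point, and we construct non-convergent iterations. Hence the warm restart of~\cite{KMMR} is needed for convergence itself, in addition to removing the bias. Table~\ref{tab:sum} collects these results.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Penalty & Conditions & Conclusion (fixed initialization) & Result\\
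\midrule
convex & $\rho\le1$ & worst-case Lipschitz constant $\Lambda_L$ & Thm.~\ref{thm:upper}, Cor.~\ref{cor:sharp}\\
convex & $\rho\le2$ & Lipschitz constant $\le1+\sqrt{\rho(L+1)/2}$ & Thm.~\ref{thm:upper}\\
TV & step-size $\sigma<1/2$ & Lipschitz constant $\ge\min\{\sqrt{\sigma L}/2,N/4\}$ & Thm.~\ref{thm:tv}\\
convex & $\rho=1$, $L\ge2$ & \eqref{algo:pnp} can fail whenever $\dim\ker A\ge2$ & Thm.~\ref{thm:kernel}\\
$\ell_1$ & $\rho<2$, $L$ large & \eqref{algo:pnp} can cycle for injective $A$, $A^*A\notin\R\,\Id$ & Thm.~\ref{thm:cycles}\\
\bottomrule
\end{tabular}
\caption{Summary of the main results. All rows except the third apply to both the AD and the SD.}\label{tab:sum}
\end{table}

\subsection*{Outline}

Section~\ref{sec:upper} defines the denoisers and proves the upper bounds. Section~\ref{sec:real} contains the matching constructions, and Section~\ref{sec:l1} treats the $\ell_1$ norm. The FB-PnP iterations are studied in Section~\ref{sec:pnp}.

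\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $x^{(i)}$ for the entries of a vector $x$, $\one$ for a vector of ones, and $t_+=\max\{t,0\}$. The smallest Lipschitz constant of a map $\Phi$ on its domain is $\Lip(\Phi)$. The map $\Phi$ is firmly nonexpansive if $\|\Phi(v)-\Phi(v')\|^2\le\scal{\Phi(v)-\Phi(v')}{v-v'}$ for all $v,v'$, or equivalently if $\Lip(2\Phi-\Id)\le1$. The class of proper lower semicontinuous convex functions on $\R^S$ is $\Gamma_0(\R^S)$, and $h^*$ is the conjugate of $h$. For $h\in\Gamma_0(\R^S)$, we have $z=\prox_h(z')$ if and only if $z'-z\in\partial h(z)$. The map $\prox_h$ is firmly nonexpansive, and it is the gradient of a $C^1$ function~\cite{Moreau,BC17}.

\section{Lipschitz bounds for unrolled denoisers}\label{sec:upper}

In this section we put the two denoisers in a common form and bound their sensitivity to the input.

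\subsection{Denoiser structure}

We use the architectures of~\cite[Models~2.2 and~3.5]{KMMR}, with the regularization parameter included in $g$.

\begin{model}[AD and SD with fixed initialization]\label{mod:den}
Let $g\in\Gamma_0(\R^S)$, $L\ge1$ and $\sigma,\zeta>0$. Let $u_0,z_0\in\R^S$ be independent of the input $v\in\R^N$. The AD and the SD are defined by
\begin{align}
u_{\ell+1}&=\prox_{\sigma g^*}\big(u_\ell-\sigma\Gamma(\Gamma^*u_\ell-v)\big), & G_L^{\Am}(v)&=v-\Gamma^*u_L,\label{def:AD}\\
z_{\ell+1}&=\prox_{\zeta g}\big(z_\ell-\zeta D^*(Dz_\ell-v)\big), & G_L^{\Sm}(v)&=Dz_L.\label{def:SD}
\end{align}
Their normalized step-sizes are $\rho=\sigma\|\Gamma\|^2$ and $\rho=\zeta\|D\|^2$, respectively. A statement about $G_L$, or about ``a denoiser'', holds separately for the AD and for the SD.
\end{model}

After dividing the iterates by $\sqrt\sigma$ or $\sqrt\zeta$, both recursions take the form
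\begin{equation}\label{def:F}
z_{\ell+1}(v)=\prox_h\big(z_\ell(v)+K^*(v-Kz_\ell(v))\big),\qquad F_L(v)=Kz_L(v),\qquad \|K\|^2=\rho.
\end{equation}
For the SD, $K=\sqrt\zeta D$, $h=g(\sqrt\zeta\,\cdot)$ and $G_L^{\Sm}=F_L$. For the AD, $K=\sqrt\sigma\,\Gamma^*$, $h=g^*(\sqrt\sigma\,\cdot)$ and $G_L^{\Am}=\Id-F_L$. In each case every $h\in\Gamma_0(\R^S)$ can occur, and
\begin{equation}\label{eq:reflect}
2G_L-\Id=\pm(2F_L-\Id).
\end{equation}
From now on, $z_\ell$ refers to~\eqref{def:F}. When $\rho\le1$ we set $W=(\Id-K^*K)^{1/2}$, so that $\|z\|^2=\|Kz\|^2+\|Wz\|^2$. One can think of $Kz_\ell$ as the visible part of the state and of $Wz_\ell$ as its memory.

\subsection{Upper bounds}

Fix $v,v'\in\R^N$ and set
\[
w=v-v',\qquad \delta_\ell=z_\ell(v)-z_\ell(v'),\qquad a_\ell=K\delta_\ell,\qquad b_\ell=W\delta_\ell\quad(\text{if }\rho\le1).
\]
Note that $\delta_0=0$. As in~\cite{CP20,CDP}, the upper bounds use only the firm nonexpansiveness of $\prox_h$. Applied to~\eqref{def:F}, it gives
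\begin{equation}\label{eq:fne}
(\forall \ell\ge1)\qquad\|\delta_\ell\|^2\le\scal{\delta_\ell}{\delta_{\ell-1}}+\scal{a_\ell}{w-a_{\ell-1}}.
\end{equation}

\begin{lemma}\label{lem:energy}
Assume that $\rho\le1$. Then, for every $\ell\ge1$, we have $\|b_\ell\|\le\theta_\ell\|w\|$ and
\begin{equation}\label{eq:energy}
\|2a_\ell-w\|^2+\|2b_\ell-b_{\ell-1}\|^2\le\|w\|^2+\|b_{\ell-1}\|^2\le R_\ell^2\|w\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Since $\scal{\delta_\ell}{\delta_j}=\scal{a_\ell}{a_j}+\scal{b_\ell}{b_j}$, inequality~\eqref{eq:fne} reads
\begin{equation}\label{eq:fne2}
\scal{a_\ell}{a_\ell-w}+\scal{b_\ell}{b_\ell-b_{\ell-1}}\le0.
\end{equation}
Multiplying by $4$ and completing the squares gives the first inequality in~\eqref{eq:energy}. If $\|b_{\ell-1}\|\le\theta_{\ell-1}\|w\|$, the second one follows, and then
$2\|b_\ell\|\le\|b_{\ell-1}\|+R_\ell\|w\|\le2\theta_\ell\|w\|$. We conclude by induction from $b_0=0$.
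\end{proof}

\begin{theorem}\label{thm:upper}
Let $G_L$ be given by Model~\ref{mod:den}.
\begin{enumerate}
\item If $\rho\le1$, then $\Lip(2G_L-\Id)\le R_L$, and hence $\Lip(G_L)\le\Lambda_L$.
\item If $\rho\le1$ and $K^*K\succeq\mu\,\Id$ with $\mu>0$, then $\Lip(2G_L-\Id)\le\mu^{-1/2}$.
\item If $\rho\le1$, then $\frac1L\sum_{\ell=1}^LG_\ell$ is firmly nonexpansive.
\item If $\rho\le2$, then $\Lip(G_L)\le1+\sqrt{\rho(L+1)/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) This follows from~\eqref{eq:reflect} and~\eqref{eq:energy}, since $a_L=F_L(v)-F_L(v')$.

(ii) By~\eqref{eq:fne2}, either $\|b_\ell\|\le\|b_{\ell-1}\|$ or $\|a_\ell\|\le\|w\|$. In the second case,
$\|b_\ell\|^2=\|\delta_\ell\|^2-\|a_\ell\|^2\le(\mu^{-1}-1)\|w\|^2$. By induction this bound holds for every $\ell$, and we insert it in the first inequality of~\eqref{eq:energy}.

(iii) By~\eqref{eq:fne2},
\[
\|2a_\ell-w\|^2\le\|w\|^2-4\scal{b_\ell}{b_\ell-b_{\ell-1}}\le\|w\|^2+2\|b_{\ell-1}\|^2-2\|b_\ell\|^2.
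\]
Hence $\frac1L\sum_{\ell=1}^L\|2a_\ell-w\|^2\le\|w\|^2$, and the claim follows from the convexity of $\|\cdot\|^2$.

(iv) Using~\eqref{eq:fne} and then $\|\delta_\ell-\delta_{\ell-1}\|^2\ge\frac12\|a_\ell-a_{\ell-1}\|^2$, we get
\begin{align*}
\|\delta_\ell\|^2-\|\delta_{\ell-1}\|^2
&\le-\|\delta_\ell-\delta_{\ell-1}\|^2+2\scal{a_\ell}{w-a_{\ell-1}}\\
&\le-\tfrac12\|a_\ell+a_{\ell-1}\|^2+\scal{a_\ell+a_{\ell-1}}{w}+\scal{a_\ell-a_{\ell-1}}{w}\\
&\le\tfrac12\|w\|^2+\scal{a_\ell-a_{\ell-1}}{w}.
\end{align*}
Summing over $\ell$ gives $\|a_L\|^2\le\rho\|\delta_L\|^2\le\frac{\rho L}2\|w\|^2+\rho\scal{a_L}{w}$. Therefore
\[
\big\|a_L-\tfrac\rho2w\big\|^2\le\Big(\frac{\rho L}2+\frac{\rho^2}4\Big)\|w\|^2\le\frac{\rho(L+1)}2\|w\|^2.
\]
Since $\rho/2\in[0,1]$, the stated bound holds for both $F_L$ and $\Id-F_L$.
\end{proof}

\begin{remark}
For $h=0$, recursion~\eqref{def:F} is the Landweber iteration. It is classical that data perturbations can then grow like $\sqrt L$ in $z_L$, while $v\mapsto Kz_L$ remains nonexpansive~\cite[Chap.~6]{EHN96}. The growth takes place in directions that $K$ nearly annihilates. In the constructions below, the first $L-1$ layers store the input in such directions, and the last proximity step makes the stored quantity visible.
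\end{remark}

\section{Maps realized by unrolled denoisers}\label{sec:real}

We now prove the first inclusion in~\eqref{eq:sandwich}, and then show that the constants cannot be improved.

\subsection{Exact realization with a tight frame}

The proof prescribes the states of all layers for all inputs, and then finds a single convex function having the required subgradients. This last step is the convex interpolation argument familiar from performance estimation~\cite{THG17}. One coordinate acts as a clock, which lets the same function behave differently at each layer.

\begin{theorem}\label{thm:real}
Let $L\ge2$ and $S\ge2N+1$. Fix any dictionary such that $\sigma\Gamma^*\Gamma=\Id$ (for the AD) or $\zeta DD^*=\Id$ (for the SD), and take the zero initialization. Let $\Omega\subset\R^N$ be nonempty and bounded, and let $\Phi\colon\Omega\to\R^N$ satisfy, for some $\gamma\in[-1,1]$,
\begin{equation}\label{eq:cond}
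\Lip\big(2\Phi-(1+\gamma)\Id\big)\le\theta_{L-1}\sqrt{1-\gamma^2}.
\end{equation}
Then there exists a coercive convex function $g\colon\R^S\to\R$ such that $G_L=\Phi$ on $\Omega$.
\end{theorem}

\begin{proof}
Condition~\eqref{eq:cond} is invariant under $(\Phi,\gamma)\mapsto(\Id-\Phi,-\gamma)$. It is thus enough to find $h$ such that $F_L=\Phi$ on $\Omega$, with both $h$ and $h^*$ real-valued and coercive. Since $KK^*=\Id$, in suitable orthonormal coordinates we have $\R^S=\R^N\times\R^N\times\R^{S-2N}$, and $K$ extracts the first block. A layer of~\eqref{def:F} then replaces the first block of the state by $v$ and applies $\prox_h$.

Set $\theta=\theta_{L-1}>0$ and $m=\theta^{-1}\big(2\Phi-(1+\gamma)\Id\big)$. Then $\Lip(m)\le\sqrt{1-\gamma^2}$, and $m$ is bounded on $\Omega$.

\smallskip\noindent\emph{Step 1: the first two blocks.} For $v\in\Omega$ and $1\le\ell<L$, define
\[
p_\ell(v)=\big(\tfrac12v,\ \theta_\ell v\big),\qquad
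q_\ell(v)=\big(\tfrac12v,\ (\theta_{\ell-1}-\theta_\ell)v\big),\qquad
\psi_\ell(v)=0.
\]
For the last layer, define
\begin{align*}
p_L(v)&=\tfrac{1+\gamma}2\,(v,\theta v)+\tfrac12\big(\theta m(v),-m(v)\big),\\
q_L(v)&=\tfrac{1-\gamma}2\,(v,\theta v)-\tfrac12\big(\theta m(v),-m(v)\big),\\
\psi_L(v)&=\tfrac18R_L^2\big((1-\gamma^2)\|v\|^2-\|m(v)\|^2\big).
\end{align*}
The first block of $p_L(v)$ is $\Phi(v)$, and
\begin{equation}\label{eq:pq}
p_\ell(v)+q_\ell(v)=(v,\theta_{\ell-1}v)\qquad(1\le\ell\le L).
\end{equation}
For $v,v'\in\Omega$ and $1\le\ell,j\le L$, let
\[
\Delta_{\ell j}(v,v')=\psi_j(v')-\psi_\ell(v)-\scal{q_\ell(v)}{p_j(v')-p_\ell(v)}.
\]
We claim that $\Delta_{\ell\ell}\ge0$. By~\eqref{def:theta}, $\theta_\ell(\theta_\ell-\theta_{\ell-1})=\frac14(R_\ell^2-\theta_{\ell-1}^2)=\frac14$. Hence, for $\ell<L$,
\[
\Delta_{\ell\ell}(v,v')=-\big(\tfrac14-\theta_\ell(\theta_\ell-\theta_{\ell-1})\big)\scal{v}{v'-v}=0.
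\]
The maps $x\mapsto(x,\theta x)$ and $x\mapsto(\theta x,-x)$ have orthogonal ranges and multiply inner products by $R_L^2$. Therefore
\[
\scal{q_L(v)}{p_L(v')-p_L(v)}=\tfrac14R_L^2\big((1-\gamma^2)\scal{v}{v'-v}-\scal{m(v)}{m(v')-m(v)}\big),
\]
and
\[
\Delta_{LL}(v,v')=\tfrac18R_L^2\big((1-\gamma^2)\|v'-v\|^2-\|m(v')-m(v)\|^2\big)\ge0.
\]
This proves the claim. As $\Omega$ and $m$ are bounded, there is also $C_0>0$ such that $\Delta_{\ell j}\ge-C_0$ for all $\ell,j$.

\smallskip\noindent\emph{Step 2: the clock.} Let $T=2^L\sqrt{2C_0}$ and $c_\ell=T(1-2^{-\ell})$ for $0\le\ell\le L$. Then
\begin{equation}\label{eq:clock}
c_0=0,\qquad c_\ell+(c_\ell-T)=c_{\ell-1},\qquad \tfrac12(c_j-c_\ell)^2\ge C_0\quad(j\ne\ell).
\end{equation}
Fix a unit vector $n\in\R^{S-2N}$, and define points, slopes and values by
\[
\widehat z_\ell(v)=\big(p_\ell(v),c_\ell n\big),\qquad
s_\ell(v)=\big(q_\ell(v),(c_\ell-T)n\big),\qquad
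\widehat h_\ell(v)=\psi_\ell(v)+\tfrac12(c_\ell-T)^2.
\]
By Step~1 and~\eqref{eq:clock}, for all $1\le\ell,j\le L$ and $v,v'\in\Omega$,
\begin{equation}\label{eq:interp}
\widehat h_j(v')-\widehat h_\ell(v)-\scal{s_\ell(v)}{\widehat z_j(v')-\widehat z_\ell(v)}
=\Delta_{\ell j}(v,v')+\tfrac12(c_j-c_\ell)^2\ge0.
\end{equation}

\smallskip\noindent\emph{Step 3: the penalty.} The points, slopes and values are bounded. Choose $C_1$ such that $\|\widehat z_\ell(v)\|^2-C_1\le\widehat h_\ell(v)$ for all $\ell$ and $v$, and set
\[
h(z)=\max\Big\{\|z\|^2-C_1,\ \sup_{1\le\ell\le L,\ v\in\Omega}\ \widehat h_\ell(v)+\scal{s_\ell(v)}{z-\widehat z_\ell(v)}\Big\}.
\]
This function is convex, real-valued and coercive. Its conjugate is real-valued because $h$ grows quadratically, and coercive because $h$ is bounded on the unit ball. By~\eqref{eq:interp}, $h(\widehat z_\ell(v))=\widehat h_\ell(v)$, and hence $s_\ell(v)\in\partial h(\widehat z_\ell(v))$. With~\eqref{eq:pq} and~\eqref{eq:clock}, this gives
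\[
\widehat z_\ell(v)=\prox_h\big(\widehat z_\ell(v)+s_\ell(v)\big)=\prox_h\big(v,\ \theta_{\ell-1}v,\ c_{\ell-1}n\big).
\]
The last two blocks on the right are those of $\widehat z_{\ell-1}(v)$ if $\ell\ge2$, and those of $z_0=0$ if $\ell=1$. By induction $z_\ell(v)=\widehat z_\ell(v)$ for $1\le\ell\le L$, so that $F_L(v)=\Phi(v)$.
\end{proof}

\begin{remark}\label{rmk:rho}
Theorem~\ref{thm:real} has $\rho=1$. The same maps are realized for any $\rho\in(1,2)$, including the value $1.8$ used in~\cite{KMMR}, with some $g\in\Gamma_0(\R^{S+1})$. Indeed, append to $K$ a column of norm $\sqrt{\rho-1}$, and add to $h$ the indicator function of $\{0\}$ in the new coordinate.
\end{remark}

\subsection{Optimality of the constants}

Lemma~\ref{lem:energy} does not use the fact that $\prox_h$ is a gradient. This fact yields a further restriction, which accounts for the gap between the two radii in~\eqref{eq:sandwich}.

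\begin{proposition}\label{prop:curl}
Let $N\ge2$, $\rho\le1$, and $Jv=(-v^{(2)},v^{(1)},0,\ldots,0)$. If $2G_L-\Id=rJ$ on a nonempty open set, for some $r\in\R$, then $|r|\le\theta_{L-1}$.
\end{proposition}

\begin{proof}
By~\eqref{eq:reflect}, we may assume that $2F_L-\Id=rJ$ on that set. It contains a circle $v(t)=\bar v+\varepsilon(\cos t,\sin t,0,\ldots,0)$. Consider the Lipschitz $2\pi$-periodic functions
\[
\beta(t)=Wz_{L-1}(v(t)),\qquad \nu(t)=2Wz_L(v(t))-\beta(t),\qquad Y(t)=W\beta(t)+K^*v(t).
\]
Applying Lemma~\ref{lem:energy} to pairs of nearby points of the circle gives, for almost every $t$,
\begin{equation}\label{eq:speeds}
\|\dot\beta(t)\|\le\theta_{L-1}\varepsilon,\qquad r^2\varepsilon^2+\|\dot\nu(t)\|^2\le R_L^2\varepsilon^2.
\end{equation}
We have $z_L(v(t))=\prox_h(Y(t))$. Since $\prox_h$ is a gradient and $Y$ is a closed curve,
\[
0=2\int_0^{2\pi}\scal{z_L(v)}{\dot Y}\,dt
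=\int_0^{2\pi}\Big(\scal{v+rJv}{\dot v}+\scal{\nu+\beta}{\dot\beta}\Big)dt
=2\pi r\varepsilon^2+\int_0^{2\pi}\scal{\nu-\bar\nu}{\dot\beta}\,dt,
\]
where $\bar\nu$ is the mean of $\nu$. Wirtinger's inequality states that $\int_0^{2\pi}\|\nu-\bar\nu\|^2\le\int_0^{2\pi}\|\dot\nu\|^2$. Together with the Cauchy--Schwarz inequality and~\eqref{eq:speeds}, it yields $r^2\le\theta_{L-1}^2(R_L^2-r^2)$. As $R_L^2=1+\theta_{L-1}^2$, this is $r^2\le\theta_{L-1}^2$.
\end{proof}

Recall that $\Gc_L(\Omega)$ consists of the restrictions to $\Omega$ of the $L$-layer denoisers with $\rho\le1$, over all dimensions $S$, dictionaries, penalties and fixed initializations.

\begin{corollary}\label{cor:sharp}
Let $\Omega\subset\R^N$ be nonempty and bounded, let $\Phi\colon\Omega\to\R^N$ be Lipschitz, and let $L\ge2$.
\begin{enumerate}
\item Each of the following conditions implies that $\Phi\in\Gc_L(\Omega)$:
\[
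\Lip(\Phi)\le\Lambda_L-1,\qquad \Lip(\Phi-\Id)\le\Lambda_L-1,\qquad \Lip(2\Phi-\Id)\le\theta_{L-1}.
\]
\item If $\Omega$ has an interior point, the first two constants in \textup{(i)} cannot be increased. Neither can the third if $N\ge2$.
\item Over all denoisers with $L$ layers and $\rho\le1$, the maximum of $\Lip(G_L)$ is $\Lambda_L$, and the maximum of $\Lip(2G_L-\Id)$ is $R_L$.
\item Let $L_\Phi$ be the least $\ell\ge1$ such that $R_\ell\ge\Lip(2\Phi-\Id)$. Then $\Phi\notin\Gc_\ell(\Omega)$ for $\ell<L_\Phi$, and $\Phi\in\Gc_\ell(\Omega)$ for every $\ell\ge L_\Phi+3$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) For the third condition, take $\gamma=0$ in Theorem~\ref{thm:real}. For the first two, take $\gamma=-1/R_L$ and $\gamma=1/R_L$, respectively. The left-hand side of~\eqref{eq:cond} is then at most
\[
2(\Lambda_L-1)+1-R_L^{-1}=R_L-R_L^{-1}=\theta_{L-1}\sqrt{1-R_L^{-2}}.
\]

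(ii) For $c>\Lambda_L-1$, the maps $-c\,\Id$ and $(1+c)\Id$ are excluded by Theorem~\ref{thm:upper}(i). For $r>\theta_{L-1}$, the map $\frac12(\Id+rJ)$ is excluded by Proposition~\ref{prop:curl}.

(iii) By (i), some denoiser equals $\Lambda_L\Id$ on a ball. It attains both bounds of Theorem~\ref{thm:upper}(i).

(iv) Combine Theorem~\ref{thm:upper}(i), item (i), and the inequality $\theta_{\ell+2}\ge R_\ell$ proved in Appendix~\ref{app:theta}.
\end{proof}

Some values are listed in Table~\ref{tab:val}. Since $\Lambda_{20}>2$, the depth $L=20$ used in~\cite{KMMR} suffices to represent every nonexpansive map on a bounded set, if the convex penalty is free.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccccc}
\toprule
$L$ & 1 & 2 & 3 & 5 & 10 & 20\\
\midrule
$\theta_{L-1}$ & 0 & 0.500 & 0.809 & 1.248 & 1.987 & 2.975\\
$R_L$ & 1 & 1.118 & 1.286 & 1.599 & 2.224 & 3.138\\
$\Lambda_L$ & 1 & 1.059 & 1.143 & 1.300 & 1.612 & 2.069\\
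\bottomrule
\end{tabular}
\caption{The two radii in~\eqref{eq:sandwich} and the worst-case Lipschitz constant (rounded values).}\label{tab:val}
\end{table}

\section{Denoisers built on the $\ell_1$ norm}\label{sec:l1}

In this section $g=\lambda\|\cdot\|_1$ with $\lambda>0$, and the initialization is zero. The activation function is then soft thresholding for the SD, and clipping to $[-\lambda,\lambda]$ for the AD.

\subsection{Total variation}

Let $N\ge2$, and let $\Gamma\colon\R^N\to\R^{N-1}$ be given by $(\Gamma x)^{(i)}=x^{(i+1)}-x^{(i)}$. Then~\eqref{def:AD} is the dual projected gradient method for TV denoising. Put $\mu_k=4\sin^2\big(\frac{k\pi}{2N}\big)$ for $1\le k\le N$. The eigenvalues of $\Gamma\Gamma^*$ are $\mu_1,\ldots,\mu_{N-1}$.

\begin{theorem}\label{thm:tv}
Let $0<\sigma<1/2$ and $L\ge1$. The $L$-layer TV denoiser satisfies
\begin{equation}\label{eq:tv}
\Lip(G_L^{\Am})^2\ge r_k+\frac{(1-r_k)^2}{\mu_k},\qquad\text{where } r_k=(1-\sigma\mu_k)^L,\quad 1\le k<N.
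\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item If $\sigma L>1$, then $\Lip(G_L^{\Am})>1$ for all sufficiently large $N$.
\item $\min\{\frac12\sqrt{\sigma L},\frac14N\}\le\Lip(G_L^{\Am})\le1+\sqrt{2\sigma(L+1)}$.
\item $\liminf_{L\to\infty}\Lip(G_L^{\Am})\ge\mu_1^{-1/2}\ge N/\pi$. If $\sigma=1/4$, then $\Lip(G_L^{\Am})\le\frac12+\mu_1^{-1/2}$ for every $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
We look for an input at which all dual coordinates reach $\lambda$ exactly at layer $L$. Let $Q=\Id-\sigma\Gamma\Gamma^*$. This tridiagonal matrix has diagonal entries $1-2\sigma>0$ and off-diagonal entries $\sigma>0$, so all entries of $Q^i$ are positive for large $i$. Also, $\|Q\|<1$, and $(\Id-Q)\one$ is nonnegative and nonzero. Hence
\[
d=\lambda\sum_{j\ge0}Q^{jL}(\Id-Q)\one
\]
has positive entries, as does every $Q^id$, and $\sum_{i=0}^{L-1}Q^id=\lambda\one$. Since $\Gamma$ is onto, there is $\bar v$ such that $\sigma\Gamma\bar v=d$.

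Without clipping, the iterates would be $U_\ell v$, where $U_\ell=\sigma\sum_{i=0}^{\ell-1}Q^i\Gamma$. The entries of $U_\ell\bar v$ lie in $(0,\lambda)$ for $1\le\ell<L$, and $U_L\bar v=\lambda\one$. Thus, for small $w$, only the last layer clips, and
\[
G_L^{\Am}(\bar v+w)=G_L^{\Am}(\bar v)+w-\Gamma^*\min\{U_Lw,0\},
\]
where the minimum is taken entrywise. The map $U_L$ is onto, so $U_Lw$ takes every sign pattern. For every coordinate projection $P$, the matrix $\Id-\Gamma^*PU_L$ is therefore the Jacobian of $G_L^{\Am}$ on some nonempty open set.

Let $w$ be a unit eigenvector of $\Gamma^*\Gamma$ for $\mu_k$. Then $U_Lw=c\,\Gamma w$ with $c=(1-r_k)/\mu_k$. Let $P$ select either the odd or the even coordinates. The selected columns of $\Gamma^*$ are orthogonal and have squared norm $2$, so
\[
\|w-\Gamma^*PU_Lw\|^2=1+2(c^2-c)\|P\Gamma w\|^2.
\]
The two values of $\|P\Gamma w\|^2$ add up to $\mu_k$. Averaging over the two choices of $P$ gives $\Lip(G_L^{\Am})^2\ge1+(c^2-c)\mu_k$, which is~\eqref{eq:tv}.

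(i) For $k=1$, we have $c\to\sigma L>1$ as $N\to\infty$.

(ii) The upper bound is Theorem~\ref{thm:upper}(iv) with $\rho\le4\sigma$. For the lower bound, let $t=\sigma L$. Since $G_L^{\Am}(v+\one)=G_L^{\Am}(v)+\one$, we may assume that $t\ge1$. If $\mu_k\le2$, then $0\le r_k\le e^{-t\mu_k}$, and~\eqref{eq:tv} gives
\[
\Lip(G_L^{\Am})\ge(1-e^{-t\mu_k})/\sqrt{\mu_k}.
\]
This applies to $k=1$. If $\mu_1>2/t$, we obtain $\Lip(G_L^{\Am})\ge(1-e^{-2})N/\pi\ge N/4$. Otherwise, take the largest $k$ with $\mu_k\le2/t$. Then $k<N$ and $2/t<\mu_{k+1}\le4\mu_k$, so $s=t\mu_k\in[\frac12,2]$. On this interval $1-e^{-s}\ge(1+s)/4\ge\sqrt s/2$, where the first inequality holds by concavity because it holds at the endpoints. Hence $\Lip(G_L^{\Am})\ge\sqrt t/2$.

(iii) Let $L\to\infty$ in~\eqref{eq:tv} with $k=1$. The upper bound is Theorem~\ref{thm:upper}(ii) with $\mu=\mu_1/4$.
\end{proof}

\begin{remark}
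The maps $G_L^{\Am}$ converge pointwise to a firmly nonexpansive map, yet by (iii) their Lipschitz constants remain at least of order $N$. The lower bounds also hold for isotropic and anisotropic TV on images with $N$ columns. Indeed, on images whose rows are all equal, the iterations reduce to the one-dimensional ones.
\end{remark}

\subsection{General dictionaries}

We now let the dictionary vary, as in dictionary learning. Write $\R^N=\R^{N_1}\times\R^{N_2}$ with $N_1,N_2\ge1$, and $w=(w_1,w_2)$. Define the block-diagonal matrix
\begin{equation}\label{def:E}
E=\diag\big(e^{-1}\Id,\ 0\big)\ \text{ for the AD},\qquad
E=\diag\big((1-e^{-1})\Id,\ \Id\big)\ \text{ for the SD}.
\end{equation}
We will use the theorem of Leshno, Lin, Pinkus and Schocken~\cite{LLPS93} in the following form: on a compact subset of $\R^{N_1}$, linear combinations of the functions $(\scal a\cdot+\beta)_+$ are uniformly dense in the continuous functions.

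\begin{theorem}\label{thm:l1}
Let $\rho\in(0,2)$, $\lambda>0$ and $\varepsilon>0$. Let $\Omega\subset\R^N$ be compact, and let $\varphi\colon\R^{N_1}\to\R^{N_2}$ be continuous. For every sufficiently large $L$, there exist an $L$-layer denoiser with penalty $\lambda\|\cdot\|_1$, zero initialization and normalized step-size $\rho$, points $\bar v,\bar x\in\R^N$, and a scale $\eta>0$ such that
\[
(\forall w\in\Omega)\qquad
\Big\|\frac{G_L(\bar v+\eta w)-\bar x}{\eta}-Ew-\big(0,\varphi(w_1)\big)\Big\|\le\varepsilon.
\]
\end{theorem}

\begin{proof}
We take $\sigma=\zeta=1$. By Lemma~\ref{lem:weights}, it suffices to prove the statement with $\eta=1$ for a weighted penalty $\sum_i\lambda_i|z^{(i)}|$, with weights $\lambda_i\ge0$ of our choice.

\smallskip\noindent\emph{Step 1: reduction to a shallow network.} Let $\varsigma=1$ for the AD and $\varsigma=-1$ for the SD. Additive constants can be absorbed in $\bar x$. We may therefore assume that, on the projection of $\Omega$ onto $\R^{N_1}$,
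\[
\varphi(w_1)=\sum_{j=1}^Jc_j\big(\varsigma(\scal{a_j}{w_1}+\beta_j)\big)_+,\qquad\text{with }\scal{a_j}{n}=1\text{ for all }j,
\]
where $c_j\in\R^{N_2}$ and $n\in\R^{N_1}$. Indeed, by~\cite{LLPS93} we can approximate $\varphi$, up to a constant, by such a sum with all $a_j\ne0$. Choose $n$ orthogonal to no $a_j$. The identity $t_+=(-t)_+-(C-t)_++C$, valid for $t\le C$, lets us reverse each $a_j$ with $\scal{a_j}n<0$, at the cost of one more term. A positive rescaling then gives $\scal{a_j}n=1$.

\smallskip\noindent\emph{Step 2: the dictionary.} Define
\[
\Sigma=\diag(L^{-1}\Id,\ \rho\,\Id),\qquad
f_\ell(t)=\sum_{i=0}^{\ell-1}(1-t)^i,\qquad
\pi_\ell=f_\ell(1/L),\qquad \alpha=L^{1/4}.
\]
We have $L/2\le\pi_L\le L$. The terms of $\pi_L$ are positive and strictly decreasing, so
\begin{equation}\label{eq:pi}
\ell/L<\pi_\ell/\pi_L<1\qquad(1\le\ell<L).
\end{equation}
The first $J$ columns of $K$ are $d_j=(\alpha a_j/\pi_L,\ c_j/\alpha)$. They satisfy
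\begin{equation}\label{eq:small}
\|\Sigma^{-1/2}d_j\|^2=\frac{L\alpha^2\|a_j\|^2}{\pi_L^2}+\frac{\|c_j\|^2}{\rho\alpha^2}=O(L^{-1/2}).
\end{equation}
For large $L$, the matrix $\Sigma-\sum_jd_jd_j^*$ is thus positive semidefinite, and we complete $K$ with the $N$ columns of its square root. Then $KK^*=\Sigma$, and $\|K\|^2=\rho$ once $L\ge1/\rho$.

With $h=0$, the iterates~\eqref{def:F} would be $K^*f_\ell(\Sigma)v$, and we have $\Sigma f_\ell(\Sigma)=\Id-(\Id-\Sigma)^\ell$. Let $\xi=(Tn,0)$, where $T>0$ will be chosen after $L$. For $j\le J$ and $w\in\Omega$,
\begin{align}
\scal{d_j}{f_\ell(\Sigma)(\xi+w)}&=\alpha T\,\pi_\ell/\pi_L+O(1)\qquad(1\le\ell<L),\label{eq:early}\\
\scal{d_j}{f_L(\Sigma)(\xi+w)}&=\alpha(T-\beta_j)+\alpha\,t_j(w),\label{eq:last}
\end{align}
where $O(1)$ is bounded uniformly in $T$ and $w$ for fixed $L$, and
\[
t_j(w)=\scal{a_j}{w_1}+\beta_j+\alpha^{-2}f_L(\rho)\scal{c_j}{w_2}.
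\]

\smallskip\noindent\emph{Step 3: the weights for the AD.} Take $\bar v=\xi$ and $\lambda_j=\alpha(T-\beta_j)$ for $j\le J$. Take the other weights so large that the corresponding coordinates are never clipped for inputs in $\bar v+\Omega$. For large $T$, \eqref{eq:pi} and~\eqref{eq:early} show that no clipping occurs before layer $L$. By~\eqref{eq:last}, the clipping at layer $L$ subtracts $\alpha(t_j(w))_+$ from coordinate $j$. Hence
\begin{equation}\label{eq:outA}
G_L^{\Am}(\bar v+w)=(\Id-\Sigma)^L(\xi+w)+\sum_{j=1}^J\alpha d_j\,\big(t_j(w)\big)_+.
\end{equation}

\smallskip\noindent\emph{Step 4: the weights for the SD.} Let $\Pi=K^*\Sigma^{-1}K$, and let $\Pi_J$ be its leading $J\times J$ block. By~\eqref{eq:small}, $\Pi_J\to0$ as $L\to\infty$, so $(\Id-\Pi_J)^{-1}\one$ has positive entries for large $L$. Define the weight vector $\boldsymbol\lambda$ by
\[
(\lambda_j)_{j\le J}=\frac\alpha L(\Id-\Pi_J)^{-1}(T-\beta_j)_{j\le J},\qquad \lambda_i=0\quad(i>J).
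\]
Its first $J$ entries tend to $+\infty$ with $T$. Write $\boldsymbol\lambda=\omega+K^*\nu$, with $\omega=(\Id-\Pi)\boldsymbol\lambda$ and $\nu=\Sigma^{-1}K\boldsymbol\lambda$. Then $K\omega=0$, and $\omega^{(j)}=\alpha(T-\beta_j)/L$ for $j\le J$.

Take $\bar v=\xi+\nu$. For $v=\bar v+w$, the affine recursion $\widetilde z_{\ell+1}=\widetilde z_\ell+K^*(v-K\widetilde z_\ell)-\boldsymbol\lambda$ with $\widetilde z_0=0$ has the solution
\[
\widetilde z_\ell=K^*f_\ell(\Sigma)(\xi+w)-\ell\omega.
\]
Let $T$ be large and $j\le J$. By~\eqref{eq:pi}, \eqref{eq:early} and~\eqref{eq:last},
\[
\widetilde z_\ell^{(j)}=\alpha T\Big(\frac{\pi_\ell}{\pi_L}-\frac\ell L\Big)+O(1)>0\quad(1\le\ell<L),\qquad
\widetilde z_L^{(j)}=\alpha\,t_j(w)\ge-2\lambda_j.
\]
Soft thresholding at level $\lambda_j$ maps $s+\lambda_j$ to $s_+=s+(-s)_+$ whenever $s\ge-2\lambda_j$. On the coordinates $i>J$ it is the identity. By induction $z_\ell=\widetilde z_\ell$ for $\ell<L$, and $z_L$ is obtained from $\widetilde z_L$ by adding $\alpha(-t_j(w))_+$ to coordinate $j$. Hence
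\begin{equation}\label{eq:outS}
G_L^{\Sm}(\bar v+w)=\big(\Id-(\Id-\Sigma)^L\big)(\xi+w)+\sum_{j=1}^J\alpha d_j\,\big(-t_j(w)\big)_+.
\end{equation}

\smallskip\noindent\emph{Step 5: conclusion.} On the right-hand sides of~\eqref{eq:outA} and~\eqref{eq:outS}, $T$ appears only in an additive constant, which we absorb in $\bar x$. As $L\to\infty$, we have $(\Id-\Sigma)^L\to\diag(e^{-1}\Id,0)$ and $\alpha d_j\to(0,c_j)$. Since $|f_L(\rho)|\le2/\rho$, we also have $t_j(w)\to\scal{a_j}{w_1}+\beta_j$ uniformly on $\Omega$. The result follows.
\end{proof}

Unlike Theorem~\ref{thm:real}, this result is approximate and local. The number of atoms, the center $\bar v$ and the scale $\eta$ are produced by the construction.

\section{FB-PnP algorithm without warm restart}\label{sec:pnp}

In this section we study~\eqref{algo:pnp} with $G=G_L$. Setting $B=\Id-\tau A^*A$, the iteration reads
\[
x_{k+1}=G_L(Bx_k+\tau A^*y).
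\]

\subsection{General convex penalties}

We first characterize the problems on which all denoisers of a given depth are globally stable.

\begin{theorem}\label{thm:threshold}
Fix $L\ge2$, $A$, $y$ and $\tau>0$. The following are equivalent.
\begin{enumerate}
\item For every $L$-layer denoiser with $\rho\le1$, the iterates~\eqref{algo:pnp} converge to a limit that does not depend on $x_0$.
\item $\Lambda_L\|\Id-\tau A^*A\|<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (ii), the iteration map is a strict contraction by Theorem~\ref{thm:upper}(i). If (ii) fails, $B$ has an eigenvalue $b$ with $c=1/|b|\in(0,\Lambda_L]$. Let $\Phi(v)=c(v-\tau A^*y)$ on the closed ball with center $\tau A^*y$ and radius $|b|$. This map is realized by an $L$-layer denoiser: use Theorem~\ref{thm:real} with $\gamma=2c-1$ if $c\le1$, and Corollary~\ref{cor:sharp}(i) if $c>1$. Then $x_0=0$ gives $x_k=0$, whereas a unit eigenvector $x_0$ for $b$ gives $x_k=(b/|b|)^kx_0$. So (i) fails.
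\end{proof}

Some $\tau$ satisfies (ii) if and only if $A^*A$ is invertible with condition number less than $(\Lambda_L+1)/(\Lambda_L-1)$. This bound is about $35$ for $L=2$ and $2.9$ for $L=20$, and it tends to $1$. For underdetermined problems, such as inpainting or compressive sensing, convergence itself can fail, however small $\tau$ is.

\begin{theorem}\label{thm:kernel}
Let $L\ge2$, $\dim\ker A\ge2$, $0<\tau<2\|A\|^{-2}$ and $y\in\R^M$, and let $X\subset\R^N$ be bounded. For any dictionary as in Theorem~\ref{thm:real}, there is a coercive convex $g\colon\R^S\to\R$ such that, with the zero-initialized denoiser $G_L$, the iterates~\eqref{algo:pnp} converge for no $x_0\in X$.
\end{theorem}

\begin{proof}
Let $V\subset\ker A$ be a plane, with orthogonal projector $P_V$. Let $U$ rotate $V$ by a nonzero angle and fix $V^\perp$. Since $\Lambda_L>1$, we can choose the angle so that $\|U-\Id\|\le\Lambda_L-1$. Let $\widehat x$ solve $A^*A\widehat x=A^*y$. After adding a large vector of $V$ to $\widehat x$, we have $P_V(x_0-\widehat x)\ne0$ for all $x_0\in X$.

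Let $\Omega$ be a ball centered at $\widehat x$ and containing $X$. By Theorem~\ref{thm:real} with $\gamma=1/R_L$, as in Corollary~\ref{cor:sharp}(i), there is $g$ such that $G_L(v)=\widehat x+U(v-\widehat x)$ on $\Omega$. Since $\|B\|\le1$, the iterates and the denoiser inputs stay in $\Omega$, and $x_{k+1}-\widehat x=UB(x_k-\widehat x)$. As $P_VB=P_V$ and $P_VU=UP_V$, we obtain $P_V(x_k-\widehat x)=U^kP_V(x_0-\widehat x)$. This sequence does not converge.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item In Theorem~\ref{thm:kernel}, $g$ is real-valued and coercive and $\rho=1$, so the associated variational problems have solutions. With the same dictionary, penalty and step-sizes, FB-PnP converges if the exact denoiser is used. It also converges with one warm-restarted layer, by~\cite[Thms.~2.5 and~3.8]{KMMR}; for the AD, the value $\rho=1$ is covered by~\cite[Thm.~2]{LY}.
\item For $\rho\le1$, Theorem~\ref{thm:upper}(iii) gives a remedy that needs no memory between calls. If the denoiser returns the average of the outputs of its $L$ layers, then~\eqref{algo:pnp} converges for $0<\tau<2\|A\|^{-2}$ whenever it has a fixed point. This is the averaging used with warm restart in~\cite{CL19}. Here the limit need not solve the variational problem.
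\end{enumerate}
\end{remark}

\subsection{The $\ell_1$ penalty}

With the $\ell_1$ norm and a large depth, convergence can fail in a way that is stable under perturbation, even though the data term is strongly convex.

\begin{theorem}\label{thm:cycles}
Assume that $A$ is injective and that $A^*A$ is not a multiple of $\Id$. Let $0<\tau<2\|A\|^{-2}$, $\rho\in(0,2)$, $\lambda>0$, and let $P\ge2$ be an integer. For every sufficiently large $L$, there exist $y\in\R^M$, an $L$-layer denoiser with penalty $\lambda\|\cdot\|_1$, zero initialization and normalized step-size $\rho$, and disjoint closed balls $X_0,\ldots,X_{P-1}$, such that one iteration of~\eqref{algo:pnp} maps each $X_i$ into the interior of $X_{(i+1)\bmod P}$.

In particular, the iterates fail to converge for an open set of initial points, and this persists under small perturbations of the dictionary, the step-sizes, $\lambda$, $A$ and $y$.
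\end{theorem}

\begin{proof}
We have $\|B\|<1$, and $B$ is not a multiple of $\Id$. An orthogonal change of coordinates in $\R^N$ can be absorbed in the dictionary, so we may assume that the first basis vector is not an eigenvector of $B$. Take $N_1=1$ and $N_2=N-1$. The upper-right block of $B$ is then nonzero. Write~\eqref{def:E} as $E=\diag(\kappa,\kappa'\Id)$, where $\kappa\in(0,1)$ and $\kappa'\in\{0,1\}$.

For $0\le i<P$, let $i^+=(i+1)\bmod P$. Choose $\xi^i=(\kappa i,\xi_2^i)$ such that $(B\xi^i)_1=i^+$. Let $\varphi\colon\R\to\R^{N-1}$ be continuous and equal to $\xi_2^{i^+}-\kappa'(B\xi^i)_2$ on $[i^+-\frac13,i^++\frac13]$, for each $i$. The closed balls $Z_i$ with centers $\xi^i$ and radius $r=\kappa/3$ are disjoint, and
\begin{equation}\label{eq:cycle}
(\forall\xi\in Z_i)\qquad EB\xi+\big(0,\varphi((B\xi)_1)\big)=\xi^{i^+}+EB(\xi-\xi^i).
\end{equation}
Apply Theorem~\ref{thm:l1} with $\Omega=\bigcup_iBZ_i$ and $\varepsilon<(1-\|B\|)r$. Since $A^*$ is onto, there is $y$ with $\tau A^*y=\bar v-B\bar x$. Let $X_i=\bar x+\eta Z_i$. If $x_k=\bar x+\eta\xi$ with $\xi\in Z_i$, then $x_{k+1}=G_L(\bar v+\eta B\xi)$, and~\eqref{eq:cycle} gives
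\[
\big\|\eta^{-1}(x_{k+1}-\bar x)-\xi^{i^+}\big\|\le\|B\|r+\varepsilon<r.
\]
The last assertion follows because the balls are compact and the iteration map is jointly continuous in its argument and its parameters.
\end{proof}

Finally, if $A$ may be chosen, cycles occur for the standard TV denoiser at small depth.

\begin{proposition}\label{prop:tvcycle}
Let $0<\sigma<1/2$, $\sigma L>1$, $\lambda>0$ and $\tau>0$. For all sufficiently large $N$, there exist an invertible $A\in\R^{N\times N}$ with $\tau\|A\|^2<2$ and $y\in\R^N$ such that~\eqref{algo:pnp}, with the zero-initialized $L$-layer TV denoiser, has an orbit of period two.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:tv}(i), there are $v\ne v'$ whose images $x=G_L^{\Am}(v)$ and $x'=G_L^{\Am}(v')$ satisfy $c=\|v-v'\|/\|x-x'\|<1$. Let $U$ be a symmetric orthogonal matrix, for instance a Householder reflection, with $cU(x-x')=v'-v$. Set $A=\big(\tau^{-1}(\Id-cU)\big)^{1/2}$. Then $A$ is invertible, $B=cU$ and $\tau\|A\|^2\le1+c<2$. Choose $y$ with $\tau A^*y=v'-Bx$. The gradient step maps $x$ to $v'$ and $x'$ to $v$, so the iteration exchanges $x$ and $x'$.
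\end{proof}

This applies from $L=5$ when $\sigma=1/4$, and from $L=3$ when $\sigma=0.45$, which corresponds to $\rho\approx1.8$.

\section{Conclusion}

We have examined whether the theory of~\cite{KMMR} extends to unrolled denoisers with a fixed initialization, and found that it does not. For $\rho\le1$, the worst-case Lipschitz constant is exactly $\Lambda_L\sim\sqrt{L/8}$, and on bounded sets every $(\Lambda_L-1)$-Lipschitz map occurs as soon as $L\ge2$. Two layers already allow FB-PnP to oscillate. The $\ell_1$ penalty prevents neither the $\sqrt L$ growth nor the loss of convergence. A general convergence guarantee therefore needs an additional ingredient, such as warm restart, averaging of the layers, or a Lipschitz constraint during training.

Our constants are exact for the class $\rho\le1$ with arbitrary convex penalties. For other prescribed values of $\rho$, and for the $\ell_1$ norm, we have determined only the order of growth. Our results concern the worst case, and they do not say whether dictionaries learned from natural images come close to it.

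\appendix

\section{Growth of the constants}\label{app:theta}

The identity $4\theta_\ell(\theta_\ell-\theta_{\ell-1})=1$ gives
\[
\theta_\ell^2-\theta_{\ell-1}^2=\frac12-\frac1{16\,\theta_\ell^2}\qquad(\ell\ge1).
\]
Since $\theta_\ell\ge\theta_1=1/2$, each increment is at least $1/4$, so $\theta_\ell^2\ge\ell/4$. Substituting this back, we obtain
\[
\frac12-\frac1{4\ell}\le\theta_\ell^2-\theta_{\ell-1}^2\le\frac12.
\]
Hence $\theta_L^2=L/2+O(\log L)$, $R_L\sim\sqrt{L/2}$ and $\Lambda_L\sim\sqrt{L/8}$. Any three consecutive increments add up to at least $\frac32-\frac14\big(1+\frac12+\frac13\big)>1$. Therefore $\theta_{\ell+2}^2\ge1+\theta_{\ell-1}^2=R_\ell^2$.

\section{Removing the weights from an $\ell_1$ penalty}\label{app:weights}

\begin{lemma}\label{lem:weights}
Let $G_L$ be a denoiser with unit step-size, zero initialization and penalty $\sum_i\lambda_i|z^{(i)}|$, where $\lambda_i\ge0$. Let $\Omega\subset\R^N$ be compact, and let $\lambda,\varepsilon>0$. There exist $\eta>0$ and an $L$-layer denoiser $G_L'$ of the same type, with the same $\rho$, unit step-size, zero initialization and penalty $\lambda\|\cdot\|_1$, such that $\|\eta^{-1}G_L'(\eta v)-G_L(v)\|\le\varepsilon$ for all $v\in\Omega$.
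\end{lemma}

\begin{proof}
The output of the denoiser is jointly continuous in the input and the weights. For $\lambda_0>0$, every nonnegative number is within $\lambda_0$ of some $\lambda_0\sqrt k$ with $k$ a positive integer. Taking $\lambda_0$ small, we may thus assume, at the cost of an error $\varepsilon$ on $\Omega$, that $\lambda_i=\lambda_0\sqrt{k_i}$ with positive integers $k_i$.

Replace the $i$-th column $d_i$ of $K$ by $k_i$ copies of $d_i/\sqrt{k_i}$, each with weight $\lambda_0$. This leaves $KK^*$, and hence $\rho$, unchanged. Soft thresholding and clipping are positively homogeneous jointly in their argument and their level. By induction on $\ell$, each copy carries the coefficient $z_\ell^{(i)}/\sqrt{k_i}$, so the output is unchanged too. By the same homogeneity, multiplying the input and the common weight by $\eta=\lambda/\lambda_0$ multiplies the output by $\eta$.
\end{proof}

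\end{document}
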